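# MINIMAX KULLBACK-LEIBLER DIVERGENCE ESTIMATION FOR SMOOTH DENSITIES WITH A HEAVY-TAILED LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kullback-Leibler (KL) divergence between a real system and its simulator is hardest to estimate when the system often produces outputs that the simulator rarely does. We consider $n$ real observations with density $f$ and $s$ simulation runs with density $g$ on $[0,1]^d$. Both densities lie in a sufficiently large ball of smoothness $\beta$ in $L^p$, $2\le p<\infty$, and both may vanish. The ratio $f/g$ has a bounded moment of order $\alpha\in(1,\infty]$ under $g$. For every $\beta>0$, we prove that the minimax error has exact order

$$n^{-1/2}+s^{-1/2}+(n\log n)^{-\frac{\beta}{\beta+d}}+(s\log s)^{-\frac{\beta}{\beta+d}\left(1-\frac1\alpha\right)}.$$

The minimax rate for differential entropy, previously established for $\beta\le2$, follows for all $\beta$. For scalar outputs with $\beta=1$ and bounded chi-square divergence, order $n^2/\log n$ runs are necessary and sufficient for root-$n$ accuracy. A studentized central limit theorem holds whenever the last two terms are negligible relative to the standard error.

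## 1 INTRODUCTION

This paper asks how many runs of a stochastic simulator are needed to measure its KL divergence from the system it represents. He and Song (2021) raise this question for scalar outputs and propose an $m$-spacing estimator. For Lipschitz densities $f\ne g$ that are bounded away from zero on the support of $f$, they prove a root-$n$ central limit theorem (CLT), which requires $s=\omega(n^2)$. Their experiments also show the role of the lower bound on $g$. When the real output has a heavier tail than the simulated one, their estimate averages 2.14 against a true value of 3.32, even at $n=s=10^5$. This leaves open what any estimator can achieve when $g$ may be very small where $f$ is not.

For densities bounded away from zero, estimation of integral functionals is well understood (Birgé and Massart 1995; Krishnamurthy et al. 2014). Nguyen et al. (2010) and Holzmann and Meister (2026) obtain root-$n$ estimators of the KL divergence when the likelihood ratio is sufficiently smooth and bounded above and below. Berrett and Samworth (2023) give sufficient conditions, which allow unbounded ratios, for weighted nearest neighbor estimators to be efficient. On large finite alphabets with a bounded ratio, the minimax rate is known (Han et al. 2016; Bu et al. 2018).

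Two earlier results are closest to ours. Zhao and Lai (2020) study twice differentiable densities under a polynomial bound on the probability that $f$ or $g$ is small at a real observation. They show that the nearest neighbor estimator is minimax up to logarithmic factors, with an exponent of the same form as ours at $\beta=2$. Han et al. (2020) find the exact rate $n^{-1/2}+(n\log n)^{-\beta/(\beta+d)}$ for the entropy of a single density that may vanish. Their upper bound uses a nonnegative kernel and stops at $\beta=2$.

We determine the exact rate for the KL divergence, logarithms included, over the classes described in the abstract. The result covers every smoothness, dimension and moment order $\alpha>1$, and imposes no relation between $n$ and $s$. To our knowledge, the exact two-sample rate is new for every $\beta$, and its consequence for entropy is new for $\beta>2$.

The upper bound has two ingredients. The first is a density estimator that needs only a bounded number of noisy probabilities from each dyadic cube. It accommodates zeros of the density at any smoothness. The second is a signed kernel that reproduces, in expectation, what this estimator would do with $s\log s$ runs when only $s$ are available.

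The gain of a logarithm is familiar from polynomial and Fourier approximation methods (Lepski et al. 1999; Jiao et al. 2015; Wu and Yang 2016), and Hao and Orlitsky (2020) call it data amplification. Those methods approximate the functional. We instead amplify the individual steps of an adaptive procedure, which is what removes the restriction on $\beta$. Multiplying signed kernels along a computation is also the idea behind quasiprobability sampling (Pashayan et al. 2015).

Section 2 states the assumptions. Section 3 constructs the density estimator, assuming that an oracle supplies the probabilities. Section 4 replaces the oracle with data and analyzes the resulting KL divergence estimator. Section 5 proves the lower bounds, and Section 6 derives the required simulation sample size.

## 2 BACKGROUND

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_s$ be independent samples of independent observations from densities $f$ and $g$ on $\Omega=[0,1]^d$. We write $F$ and $G$ for the corresponding probability measures and $|A|$ for the volume of a set $A$. With $r=f/g$, the target is

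$$D(f\|g)=\int f\log r .$$

Any term with a factor $f$ is zero where $f=0$.

Fix $\beta>0$ and $2\le p\le\infty$, and let $m=\lceil\beta\rceil$. Let $\omega_m(\psi,t)_p$ be the supremum of the $L^p$ norms of the $m$th differences of $\psi$, taken within $\Omega$, over steps of length at most $t$. Define

$$\|\psi\|_{\beta,p}=\|\psi\|_p+\sup_{t>0}t^{-\beta}\omega_m(\psi,t)_p .$$

The case $\beta=1$, $p=\infty$ is Lipschitz continuity.

**Assumption 1** The densities satisfy $\|f\|_{\beta,p}\le R$ and $\|g\|_{\beta,p}\le R$.

**Assumption 2** We have $F\ll G$ and $\|r\|_{L^\alpha(G)}\le M$, where $1<\alpha\le\infty$ and $M>1$.

Assumption 2 bounds the Rényi divergence of order $\alpha$. For $\alpha=2$ it bounds the chi-square divergence, and for $\alpha<2$ that divergence may be infinite. For $n,s\ge2$, the minimax risk is

$$\mathcal R(n,s)=\inf_{\widehat D}\sup_{(f,g)}\mathbb E\,|\widehat D-D(f\|g)|,$$

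where the supremum is over pairs satisfying both assumptions and estimators may be randomized. We abbreviate

$$\tau=1-\frac1\alpha,\qquad a=\frac{\beta+d}{\beta\tau},\qquad \varepsilon_N=(N\log N)^{-\beta/(\beta+d)},\qquad \Theta=\varepsilon_n+\varepsilon_s^{\tau}.$$

The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\beta,d,p,\alpha,R$ and $M$.

The upper bound uses smoothness only through the following Whitney-type inequality. Let $\mathcal P$ be the space of polynomials of degree less than $m$ in each variable.

**Lemma 3** (Brudnyi 1970; DeVore and Popov 1988) If $\|g\|_{\beta,p}\le R$ with $p\ge2$, then the dyadic cubes $Q\subset\Omega$ of side $t$ satisfy

$$\sum_Q\min_{P\in\mathcal P}\|g-P\|_{L^2(Q)}^2\lesssim t^{2\beta}.$$

We also use the variational representation of Nguyen et al. (2010),

$$D(f\|g)=\sup_{\psi>0}\left\{\int f\log\psi-\int g\psi+1\right\}. \tag{1}$$

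The maximizer is $\psi=r$, so substituting an estimate of $r$ causes an error of second order.

## 3 DENSITY ESTIMATOR WITH A PROBABILITY ORACLE

Suppose for now that we may submit a set $S$ to an oracle and receive an estimate $\widehat G(S)$ of $G(S)$. This is a version of the statistical query model (Feldman et al. 2017). The first lemma shows that a bounded number of queries suffices to fit a polynomial on any set. Its use of sign sets follows Yatracos (1985).

**Lemma 4** There is an integer $J$, depending only on $\beta$ and $d$, with the following property. For each cube $Q$ and each $A\subset Q$ with $|A|>0$, there are a partition $S_1,\dots,S_J$ of $A$, with empty parts allowed, and a function $\kappa\ge1/|Q|$ on $A$ with $\int_A\kappa\lesssim1$, such that for all $P\in\mathcal P$ and $x\in A$,

$$\int_A|P|\le2\sum_{j=1}^J\left|\int_{S_j}P\right|\qquad\text{and}\qquad |P(x)|\le\kappa(x)\int_A|P| .$$

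*Proof.* The unit sphere of $\mathcal P$ in $L^1(A)$ has a $1/4$-net $\{P_i\}$ with at most $9^{\dim\mathcal P}$ elements. Partition $A$ according to the signs of all the $P_i$. If $P$ is on the sphere and within $1/4$ of $P_i$, then $\sum_j|\int_{S_j}P|\ge\int_AP\,\mathrm{sign}(P_i)\ge3/4$. This proves the first inequality.

The supremum $t(x)$ of $|P(x)|$ over the sphere satisfies $t(x)\le\max_i|P_i(x)|+t(x)/4$. Hence we may take $\kappa=1/|Q|+2\sum_i|P_i|$. □

Fix an integer $K\ge0$ and put

$$h=2^{-K},\qquad N=h^{-(\beta+d)},\qquad \Lambda=4^{\beta+d},\qquad \lambda_k=\Lambda^k/N .$$

The cubes of *level* $k$ are the dyadic cubes of side $2^kh$. Each cube $Q$ carries an active set $A_Q\subset Q$ on which $\widehat g$ is not yet defined, starting from $A_\Omega=\Omega$. For $k=K,K-1,\dots,0$, process each cube $Q$ of level $k$ as follows.

1. Apply Lemma 4 to $A_Q$ to obtain $S_1,\dots,S_J$ and $\kappa_Q$, and query each $S_j$.
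2. Let $\widehat P_Q\in\mathcal P$ minimize $\sum_j|\int_{S_j}P-\widehat G(S_j)|$.
3. If $k\ge1$, set $\widehat g=\widehat P_Q$ on the part of $A_Q$ where $\widehat P_Q\ge\lambda_k\kappa_Q$. The rest of $A_Q$, intersected with each child of $Q$, becomes that child's active set.
4. If $k=0$, set $\widehat g=\max(\widehat P_Q,\lambda_0\kappa_Q)$ on all of $A_Q$.

On an active set of volume zero, we put $\widehat g=1$ and use empty queries. All selections follow fixed measurable rules. The resulting $\widehat g$ is positive, although it need not integrate to one. Its value at $x$ depends only on the answers for cubes that contain $x$.

Step 3 accepts a fit only where the fit is large. The part that is passed on therefore has small probability, so later queries have small absolute errors.

**Assumption 5** Conditionally on the answers at coarser levels, each answer at level $k$ satisfies

$$\mathbb E\big(\widehat G(S)-G(S)\big)^2\lesssim \frac{2^{k/2}G(S)}{N}+\frac{2^k}{N^2}.$$

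To measure the error of $\widehat g$, let

$$c_0=\frac1{8(\beta+d)},\qquad\gamma=2-2c_0,\qquad\rho=\frac2\gamma,\qquad \ell(x,y)=\frac{|x-y|^\gamma}{y^{\gamma-1}} .$$

Both $\gamma$ and $\rho$ lie in $(1,2)$, and $1-1/\rho=c_0$. The next theorem bounds the total loss, by taking $B=\Omega$. It also shows that the loss cannot concentrate in a few small cubes.

**Theorem 6** Suppose $g$ satisfies Assumption 1 and the oracle satisfies Assumption 5. For any partition of $\Omega$ into dyadic cubes $B$ of equal size,

$$\mathbb E\left[\sum_B\left(\int_B\ell(g,\widehat g)\right)^\rho\right]^{1/\rho}\lesssim h^\beta\,(|B|+h^d)^{c_0},$$

where the expectation applies to the entire $\ell^\rho$ norm.

*Proof.* Let $P_Q\in\mathcal P$ be the best approximation of $g$ in $L^2(Q)$, and define

$$e_Q=|Q|^{1/2}\|g-P_Q\|_{L^2(Q)},\qquad \delta_Q=\int_{A_Q}|\widehat P_Q-P_Q| .$$

Write $\mathrm{avg}_k$ for the average over cubes of level $k$. Lemma 3 gives $\mathrm{avg}_k\,e_Q^2\lesssim(2^kh)^{2(\beta+d)}=\Lambda^k/N^2$. Since $\int_Q|g-P_Q|\le e_Q$, Lemma 4 and the minimality of $\widehat P_Q$ give

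$$\delta_Q\le4e_Q+4\sum_j|\widehat G(S_j)-G(S_j)| .$$

Let $y_k=\mathrm{avg}_k\,\mathbb E[G(A_Q)]/\lambda_k$. By Assumption 5,

$$\mathrm{avg}_k\,\mathbb E(\delta_Q+e_Q)^2\lesssim 2^{k/2}\Lambda^kN^{-2}(1+y_k). \tag{2}$$

On the part of $A_Q$ that stays active, $\widehat P_Q<\lambda_k\kappa_Q$. That part therefore has probability at most $C\lambda_k+\delta_Q+e_Q$. Using (2) and $2^{k/2}\le\Lambda^k$, we obtain $y_{k-1}\le C\sqrt{1+y_k}$. Because $y_K=1/N\le1$, all the $y_k$ are bounded by a constant.

Let $\mathcal L_Q$ be the integral of $\ell(g,\widehat g)$ over the set where cube $Q$ defines $\widehat g$. On this set,

$$\widehat g\ge\lambda_k\kappa_Q\ge\lambda_k/|Q|,\qquad |g-\widehat g|\le|g-P_Q|+\delta_Q\kappa_Q+I(k=0)\lambda_0\kappa_Q .$$

Hölder's inequality gives $|Q|^{\gamma-1}\int_Q|g-P_Q|^\gamma\le e_Q^\gamma$. Consequently,

$$\mathcal L_Q\lesssim\lambda_k^{1-\gamma}(\delta_Q+e_Q)^\gamma+I(k=0)/N .$$

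Since $\gamma\rho=2$ and $\Lambda^{1-\gamma/2}=2^{1/4}$, it follows from (2) that

$$\big(\mathrm{avg}_k\,\mathbb E\,\mathcal L_Q^\rho\big)^{1/\rho}\lesssim2^{3k/4}/N .$$

Now consider the vector, indexed by $B$, of the losses incurred at level $k$. Its $\ell^\rho$ norm is at most $\max(1,|B|/|Q|)^{c_0}(\sum_Q\mathcal L_Q^\rho)^{1/\rho}$. This follows from Hölder's inequality if $|B|\ge|Q|$, and from superadditivity of $t^\rho$ otherwise. As $|Q|=2^{kd}h^d$, the expected norm is at most a constant times

$$\max(|Q|,|B|)^{c_0}\,\frac{2^{3k/4}}{N|Q|}\le h^\beta(|B|+h^d)^{c_0}\,2^{k(7/8-d)} .$$

Summing over $k$ completes the proof. □

## 4 EXTENSION TO OBSERVED SAMPLES

Empirical frequencies from $s$ runs provide an oracle with $N\asymp s$. We need $N\asymp s\log s$. No actual estimate of $G(S)$ is that accurate, but the probability density of such an estimate can be estimated without bias.

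**Lemma 7** There are an absolute constant $C_0$ and symmetric densities $\varphi$ and $\bar\varphi$ on $\mathbb R$, both with finite fourth moments, such that the following holds for every $L\ge1$. Let $\pi(\cdot|\lambda)$ and $\bar\pi(\cdot|\lambda)$ be the densities of $|\sqrt\lambda+\xi/\sqrt L|$ when $\xi$ has density $\varphi$ and $\bar\varphi$, respectively. There is a real function $V_L$ such that, for all $\lambda,z\ge0$ and $\nu\sim\mathrm{Poisson}(\lambda)$,

(a) $\int_0^\infty V_L(t,j)\,dt=1$ for every integer $j\ge0$;

(b) $\mathbb E\,V_L(z,\nu)=\pi(z|\lambda)$;

(c) $(\mathbb E\,V_L(z,\nu)^2)^{1/2}\le e^{C_0L}\,\bar\pi(z|\lambda)$.

*Proof.* Take a nonzero real, even, smooth function supported in $[-1/2,1/2]$, and let $\varphi$ be the normalized square of its Fourier transform. Then $\varphi$ is entire, and integration by parts gives $|\varphi(w)|\le Ce^{|\mathrm{Im}\,w|}(1+|w|)^{-6}$. Let $\bar\varphi(x)=\frac52(1+|x|)^{-6}$.

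The function

$$\Phi_z(w)=\sqrt L\left[\varphi\big(\sqrt L(z-\sqrt w)\big)+\varphi\big(\sqrt L(z+\sqrt w)\big)\right]$$

is even in $\sqrt w$, so it is entire in $w$. Write $\Phi_z(w)=\sum_ib_i(z)w^i$, and define

$$V_L(z,j)=\sum_{i\le j}b_i(z)\,(j)_i,$$

where $(j)_i$ is the falling factorial. Since $\mathbb E(\nu)_i=\lambda^i$ and $\Phi_z(\lambda)=\pi(z|\lambda)$, Part (b) follows.

The integral $\int_0^\infty\Phi_z(w)\,dz$ is entire in $w$ and equals one for $w\ge0$. By Cauchy's formula, $\int b_0=1$ and $\int b_i=0$ for $i\ge1$. This proves Part (a).

For Part (c), let $Z$ be a standard complex normal variable, so that $\mathbb E|Z|^{2l}=l!$. We use the classical identity

$$\mathbb E(\nu)_i(\nu)_j=\sum_l\binom il\binom jl\,l!\,\lambda^{i+j-l}=\mathbb E(\lambda+\sqrt\lambda Z)^i(\lambda+\sqrt\lambda\bar Z)^j .$$

Cauchy's estimate gives $\sum_i|b_i(z)|t^i\le C\sqrt L\,e^{\sqrt{2Lt}}$, which justifies summing this identity term by term. Thus

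$$\mathbb E\,V_L(z,\nu)^2=\mathbb E\,|\Phi_z(\lambda+\sqrt\lambda Z)|^2 .$$

For $w=\lambda+\sqrt\lambda Z$, choose the square root with nonnegative real part. Then $|\sqrt w+\sqrt\lambda|\ge\sqrt\lambda$, and hence $|\sqrt w-\sqrt\lambda|\le|Z|$. The bound on $\varphi$ now yields

$$|\Phi_z(w)|\le Ce^{7\sqrt L|Z|}\,\bar\pi(z|\lambda).$$

Finally, $\mathbb E\,e^{14\sqrt L|Z|}\le e^{98L}\,\mathbb E\,e^{|Z|^2/2}=2e^{98L}$. □

We can now construct the estimator. Take $n$ and $s$ even, dropping an observation if necessary. We may assume that $n_0=\min(n,s)$ exceeds a large constant, since otherwise the estimate zero meets all the bounds below. Put

$$n'=\min(n,s^a),\qquad s'=\min(s,n^a),\qquad T=M\varepsilon_{s'}^{-1/\alpha},\qquad r_T=\min(r,T).$$

Both $n'$ and $s'$ lie between $n_0$ and $n_0^a$, and

$$\varepsilon_{n'}+\varepsilon_{s'}^\tau\lesssim\Theta+1/n+1/s\lesssim\Theta .$$

Choose $K$ so that $N\asymp s'\log s'$, which gives $h^\beta\asymp\varepsilon_{s'}$. For a constant $\eta\in(0,1]$ to be fixed later, let

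$$s_k=2^{-k/4}s'/32,\qquad L_k=\eta\,2^{-k/4}\log s' .$$

Use the first half of the simulation sample to form independent Poisson processes $\Pi_k$ with intensities $s_kg$. Make the same construction from the first half of the real sample, with $n'$ in place of $s'$.

Since $\sum_ks_k\le s/4$, and likewise for $n$, the probability that a half-sample runs out is $O(e^{-cn}+e^{-cs})$. In that event we report zero. The event is independent of the observed values and contributes $O(\Theta)$ to the errors below. We therefore analyze the construction with an unlimited independent supply of points.

Call level $k$ *ordinary* if $L_k\le1$ and *amplified* otherwise. The ordinary levels are processed first, and their queries are answered by $\Pi_k(S)/s_k$. Let $\mathcal G$ be the $\sigma$-field generated by the ordinary processes of both samples.

At an amplified level, the answer is $z^2/s_k$, where $z\ge0$ is a free variable. Any choice of these variables determines $\widehat f$, $\widehat g$ and

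$$\widehat r=\min(\widehat f/\widehat g,\,T).$$

Consider two imaginary experiments in which

$$z=\big|\sqrt{s_kG(S)}+\xi/\sqrt{L_k}\big|$$

with an independent $\xi$ for each query, and similarly for $F$. Write $\mathbb E^*$ for expectation when $\xi\sim\varphi$ and $\bar{\mathbb E}$ when $\xi\sim\bar\varphi$. Because $s_kL_k\asymp2^{-k/2}N$, Assumption 5 holds at every level in both experiments, with a constant depending on $\eta$.

Fix $x\in\Omega$, and index by $i$ the amplified queries, from both samples, in the cubes containing $x$. Let $L^{(i)}$ be the amplification factor of query $i$. Let $\nu_i$ be the observed count of the corresponding Poisson process in the queried set. That set depends on the variables $z$ of coarser levels. For a function $\psi$ of $(\widehat f(x),\widehat g(x))$, define the signed mean

$$\langle\psi\rangle=\int\psi\,\prod_iV_{L^{(i)}}(z_i,\nu_i)\,dz . \tag{3}$$

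This operation uses the data alone.

**Lemma 8** Let $W=n_0^{C_1\eta}$ for a sufficiently large $C_1$ that does not depend on $\eta$. Then $\langle1\rangle=1$ almost surely. If $\bar{\mathbb E}[|\psi|\mid\mathcal G]<\infty$, then

$$\mathbb E[\langle\psi\rangle\mid\mathcal G]=\mathbb E^*[\psi\mid\mathcal G],\qquad \mathbb E[\langle\psi\rangle^2\mid\mathcal G]^{1/2}\le W\,\bar{\mathbb E}[|\psi|\mid\mathcal G].$$

*Proof.* Condition on $\mathcal G$ and fix $z$. The $\nu_i$ are independent Poisson variables, because different levels use different processes and the sets queried within a cube are disjoint. By Lemma 7(b), the mean of the product in (3) is the conditional joint density of $z$ under $\mathbb E^*$.

By Lemma 7(c), the $L^2$ norm of the product is at most $\exp(C_0\sum_iL^{(i)})$ times the conditional joint density under $\bar{\mathbb E}$. Moreover, $\sum_iL^{(i)}\le7J\eta\log(n's')\le14aJ\eta\log n_0$. Minkowski's integral inequality and Fubini's theorem give the two displayed claims, as well as absolute convergence of (3).

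Integrating from the finest level to the coarsest and using Lemma 7(a) gives $\langle1\rangle=1$. □

Let $u(x)=\langle\log\widehat r(x)\rangle$ and $v(x)=\langle\widehat r(x)\rangle$. Give each observation in the second halves the score $U_i=u(X_i)$ or $V_j=v(Y_j)$. Then exchange the halves to score the remaining observations. In line with (1), our estimator is

$$\widehat D=\frac1n\sum_{i=1}^nU_i-\frac1s\sum_{j=1}^sV_j+1. \tag{4}$$

Its analysis needs one deterministic inequality. Where $g>0$, define

$$\Delta=f\log\frac{r_T}{\widehat r}-g(r_T-\widehat r),\qquad \Gamma=\ell(f,\widehat f)+T\ell(g,\widehat g)+f\log^2(\widehat g/g)\,I(\widehat g>4g).$$

Set both to zero elsewhere.

**Lemma 9** Where $g>0$, we have $\Delta\ge0$ and

$$\Delta+f\log^2(\widehat r/r_T)+g\big(\sqrt{\widehat r}-\sqrt{r_T}\big)^2\lesssim\Gamma .$$

*Proof.* The function $t\mapsto f\log t-gt$ is maximized at $r$, and on $[0,T]$ it is maximized at $r_T$. Hence $\Delta\ge0$.

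There is nothing more to prove if $\widehat r=r_T$. Otherwise, either $r_T=r<\widehat r$, or $\widehat r=\widehat f/\widehat g<r_T\le r$. In both cases, replacing $r_T$ by $r$ cannot decrease any of the three terms on the left. With $y=g\widehat r$, their sum is thus at most

$$f\log\frac fy-f+y+f\log^2\frac fy+(\sqrt f-\sqrt y)^2\lesssim(\sqrt f-\sqrt y)^2+f\log^2\frac fy\;I(f>16y).$$

In the first case $f<y$ and $\widehat g\widehat r\le\widehat f$. In the second case $\widehat g\widehat r=\widehat f$. Either way,

$$|\sqrt y-\sqrt f|\le\sqrt T\,\big|\sqrt g-\sqrt{\widehat g}\big|+\big|\sqrt f-\sqrt{\widehat f}\big| .$$

The event $f>16y$ occurs only in the second case, where $f/y=(f/\widehat f)(\widehat g/g)$. The larger of these two factors then exceeds four, and its logarithm is at least half of $\log(f/y)$.

It remains to note that, since $1<\gamma<2$,

$$(\sqrt x-\sqrt t)^2+x\log^2(x/t)\,I(x>4t)\lesssim\ell(x,t)$$

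for all $x\ge0$ and $t>0$. □

We can now state the upper bound. Define the centered linear statistic

$$\mathcal S=\frac1n\sum_{i=1}^n\big(\log r(X_i)-D(f\|g)\big)-\frac1s\sum_{j=1}^s\big(r_T(Y_j)-\mathbb E\,r_T(Y_1)\big).$$

**Theorem 10** Suppose Assumptions 1 and 2 hold, with $\beta>0$ and $2\le p\le\infty$. For a sufficiently small constant $\eta$,

(a) $\mathbb E\,|\widehat D-D(f\|g)-\mathcal S|\lesssim\Theta$;

(b) $\mathbb E\,|\widehat D-D(f\|g)|\lesssim n^{-1/2}+s^{-1/2}+\Theta$.

*Proof.* Partition $\Omega$ into dyadic blocks $B$ whose side is the largest side of an amplified cube in either construction. An amplified level has $2^k\le(a\log n_0)^4$, so $|B|$ is polynomially small in $n_0$. There is therefore a $c_1>0$, independent of $\eta$, such that

$$\frac1n\lesssim\Theta n_0^{-2c_1},\qquad\frac Ts\lesssim\Theta n_0^{-2c_1},\qquad(|B|+h^d)^{c_0\tau}\lesssim n_0^{-c_1}, \tag{5}$$

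where the last bound holds for both values of $h$. Fix $\eta$ so that $W\le n_0^{c_1}$.

We first bound $\Gamma$. On the set $\{\widehat g>4g\}$, we have $g\log^{2/\tau}(\widehat g/g)\lesssim\widehat g\lesssim\ell(g,\widehat g)$. With $M_B=\|rI_B\|_{L^\alpha(G)}$, Hölder's inequality gives

$$\int_B\Gamma\lesssim\int_B\ell(f,\widehat f)+T\int_B\ell(g,\widehat g)+M_B\left(\int_B\ell(g,\widehat g)\right)^\tau. \tag{6}$$

Apply (6) and Theorem 6 with $\Omega$ in place of $B$. Since $T\varepsilon_{s'}=M\varepsilon_{s'}^\tau$, Jensen's inequality yields

$$\mathbb E^*\!\int\Gamma+\bar{\mathbb E}\int\Gamma\lesssim\Theta. \tag{7}$$

Next, the sequence $(M_B)$ has $\ell^\alpha$ norm at most $M$, and $1/\alpha+\tau/\rho\ge1/2$. Hence $\|(M_Bx_B^\tau)\|_{\ell^2}\le M\|(x_B)\|_{\ell^\rho}^\tau$ for any nonnegative sequence $(x_B)$. Combining this with (5), (6) and Theorem 6 gives

$$\bar{\mathbb E}\left\|\left(\int_B\Gamma\right)_B\right\|_{\ell^2}\lesssim\Theta n_0^{-c_1}. \tag{8}$$

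Truncation has a small effect. For $\alpha<\infty$,

$$\int_{r>T}f\left(1+\log^2\frac rT\right)\lesssim\int f\,(r/T)^{\alpha-1}\lesssim T^{1-\alpha}\lesssim\Theta, \tag{9}$$

and the left side is zero for $\alpha=\infty$. Thus $D_T=\int f\log r_T-\int gr_T+1$ is within $O(\Theta)$ of $D(f\|g)$. Likewise, replacing $\log r$ by $\log r_T$ in the centered real-sample average changes it by $O(\Theta)$ in $L^1$.

It suffices to prove Part (a) for one of the two assignments of halves. Let $F_n$ and $G_s$ be the empirical measures of the scored halves. Since $\langle1\rangle=1$,

$$\begin{aligned}\int u\,dF_n-\int v\,dG_s+1={}&D_T+\int\log r_T\,d(F_n-F)-\int r_T\,d(G_s-G)\\&+\int(u-\log r_T)\,d(F_n-F)-\int(v-r_T)\,d(G_s-G)-\int\langle\Delta\rangle.\end{aligned} \tag{10}$$

The scored halves are independent of $u$ and $v$. Also, $(\widehat r-r_T)^2\le4T(\sqrt{\widehat r}-\sqrt{r_T})^2$. By Lemmas 8 and 9, together with (5) and (7),

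$$\frac1n\,\mathbb E\int f(u-\log r_T)^2+\frac1s\,\mathbb E\int g(v-r_T)^2\lesssim W^2\left(\frac1n+\frac Ts\right)\Theta\lesssim\Theta^2. \tag{11}$$

This bounds the second moments of the two empirical terms on the second line of (10).

For the last term of (10), the conditional mean $\mathbb E[\int\langle\Delta\rangle\mid\mathcal G]=\mathbb E^*[\int\Delta\mid\mathcal G]$ is nonnegative. By (7), its expectation is $O(\Theta)$, with no factor $W$.

Given $\mathcal G$, the variable $\int_B\langle\Delta\rangle$ depends only on the amplified Poisson processes restricted to $B$. These variables are therefore conditionally independent across blocks. By Lemmas 8 and 9, each has conditional $L^2$ norm at most $CW\,\bar{\mathbb E}[\int_B\Gamma\mid\mathcal G]$. Adding conditional variances, and then applying Jensen's inequality and (8), we obtain

$$\mathbb E\left|\int\langle\Delta\rangle-\mathbb E\left[\int\langle\Delta\rangle\,\Big|\,\mathcal G\right]\right|\lesssim W\,\bar{\mathbb E}\left\|\left(\int_B\Gamma\right)_B\right\|_{\ell^2}\lesssim\Theta .$$

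This proves Part (a).

For Part (b), note that $F(r<t)\le t$. Also, $F(r>t)\le M^\alpha t^{1-\alpha}$ when $\alpha<\infty$, while $r\le M$ when $\alpha=\infty$. Thus $\log r(X_1)$ has uniformly exponential tails and bounded variance. If $\alpha\ge2$, then $\int gr_T^2\le M^2$. If $\alpha<2$, then $\int gr_T^2\le M^\alpha T^{2-\alpha}\lesssim T\Theta$. By (5), $\mathbb E\,\mathcal S^2\lesssim1/n+1/s+\Theta^2$ in both cases. □

Apart from truncation, $\mathcal S$ is built from the efficient influence functions of Berrett and Samworth (2023). Part (a) therefore also provides confidence intervals. Let

$$\sigma^2=\mathrm{Var}[\mathcal S],\qquad\widehat\sigma^2=\frac1{n^2}\sum_i(U_i-\bar U)^2+\frac1{s^2}\sum_j(V_j-\bar V)^2 .$$

**Corollary 11** Let $n,s\to\infty$ along any sequence of pairs satisfying Assumptions 1 and 2 with fixed parameters. If $\Theta=o(\sigma)$, then

$$(\widehat D-D(f\|g))/\widehat\sigma\xrightarrow{D}\mathcal N(0,1).$$

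In particular, this holds if $\beta\ge d$, $\mathrm{Var}[\log r(X_1)]$ is bounded away from zero, and $s=\omega(n^{a/2}/\log n)$.

*Proof.* The simulation summands of $\mathcal S$ are bounded by $T/s=o(\sigma)$. The variable $\log r(X_1)$ has uniformly exponential tails, and $n\sigma\ge n\varepsilon_n\ge n^c$ eventually. Hence Lindeberg's condition holds.

It follows that $\mathcal S/\sigma$ is asymptotically standard normal. It also follows that $\widehat\sigma/\sigma\to1$ in probability if the scores are replaced by $\log r(X_i)$ and $r_T(Y_j)$. By (9), (11) and the triangle inequality, this replacement changes $\widehat\sigma$ by $O_p(\Theta)$. Theorem 10(a) completes the proof of the first claim.

Under the conditions of the second claim, $\sigma\gtrsim n^{-1/2}$. Both $\varepsilon_n$ and $\varepsilon_s^\tau=(s\log s)^{-1/a}$ are then $o(n^{-1/2})$. □

## 5 LOWER BOUNDS

We use two priors with matching moments, following Lepski et al. (1999), Wu and Yang (2016) and Han et al. (2020). For entropy, the bounds in $n$ below are due to Han et al. (2020) when $p<\infty$ and Jiao et al. (2018) when $p=\infty$. We give one explicit construction that covers both samples and respects Assumption 2.

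Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$, supported in the interior of $\Omega$. Let

$$\Psi_1(x)=\int\log(1+x\chi),\qquad\Psi_2(x)=\int(1+x\chi)\log(1+x\chi).$$

**Lemma 12** Let $2\le p<\infty$. For every integer $L\ge2$, there are random variables $x_+,x_-\in[0,L^2]$ whose moments agree up to order $2L-1$, such that $\mathbb E\,x_\pm^p\lesssim1$ and

$$|\mathbb E\,\Psi_j(x_+)-\mathbb E\,\Psi_j(x_-)|\gtrsim1,\qquad j=1,2.$$

*Proof.* Fix an integer $l>p+1/2$, and consider the Jackson density on $[-\pi,\pi]$,

$$H(t)=c_L\left(\frac{\sin(Lt/2)}{L\sin(t/2)}\right)^{2l}.$$

Here $c_L\asymp L$ and $H(t)\lesssim L(1+L|t|)^{-2l}$. As a power of the Fejér kernel, $H$ is a trigonometric polynomial of degree less than $lL$ with nonnegative coefficients. Therefore

$$w(t)=H(t)\cos((l+2)Lt)=\sum_{k=2L}^{(2l+2)L}w_k\cos(kt),\qquad w_k\ge0,\qquad\sum_kw_k=c_L .$$

Let $x_\pm$ be the value of $x(t)=L^2\sin^2(t/2)$ when $t$ has density $H\pm w$. The moments agree because $w$ has no frequency below $2L$. The decay of $H$ bounds the $p$th moments.

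For $b>0$, put $q=\exp(-2\,\mathrm{arsinh}(\sqrt b/L))$, so that $q\ge e^{-2\sqrt b/L}$. Since $b+x(t)$ is proportional to $|1-qe^{it}|^2$, its logarithm equals a constant minus $2\sum_{k\ge1}q^k\cos(kt)/k$. Hence

$$\mathcal I(b)=-\int\log(b+x(t))\,w(t)\,dt=2\pi\sum_k\frac{w_kq^k}{k}\gtrsim e^{-C\sqrt b}.$$

The integral $\int(b+x(t))\log(b+x(t))\,w(t)\,dt$ has derivative $-\mathcal I(b)$ in $b$. It tends to zero as $b\to\infty$, because $w$ annihilates affine functions of $x(t)$. It therefore equals $\int_b^\infty\mathcal I$.

Substituting $b=1/\chi$, the two absolute differences in the lemma are

$$2\int_{\chi>0}\mathcal I(1/\chi)\qquad\text{and}\qquad2\int_{\chi>0}\chi\int_{1/\chi}^\infty\mathcal I .$$

Both are bounded away from zero. □

**Theorem 13** Suppose $R$ exceeds a constant depending only on $\beta,d,p$ and $M$.

(a) If $2\le p<\infty$, then $\mathcal R(n,s)\gtrsim n^{-1/2}+s^{-1/2}+\varepsilon_n+\varepsilon_s^\tau$.

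(b) If $p=\infty$, the same holds with $\varepsilon_N$ replaced by $\varepsilon_N(\log N)^{-2d/(\beta+d)}$.

In both parts, the terms in $n$ remain lower bounds when $g\equiv1$ is known.

*Proof.* For the parametric terms, take a small, smooth, nonzero $\psi$ with $\int\psi=0$. Both $D(1+t\psi\|1)$ and $D(1\|1+t\psi)$ are strictly convex in $t$ and minimized at zero. Their derivatives are therefore bounded away from zero on $[1,2]$. Le Cam's two-point method, with $t=1$ against $t=1+cn^{-1/2}$ or $t=1+cs^{-1/2}$, gives the first two terms. It also covers bounded sample sizes.

For the other terms, let $N$ denote $n$ or $s$, assumed large, and let $L=\lceil\log N\rceil$. Define $h$ and $\epsilon$ by $2N\epsilon h^d=1/(10L)$, together with $\epsilon=h^\beta$ in Part (a) and $\epsilon=h^\beta/L^2$ in Part (b). Then $\epsilon$ has the order claimed for $\varepsilon_N$ in each part.

Fix a smooth density $g_0\le(1+M)/2$ that vanishes on a subcube. Place order $h^{-d}$ disjoint cubes of side $h$ in that subcube, and let $\chi_i$ be the copy of $\chi$ rescaled to the $i$th cube. Under the two priors, the $x_i$ are independent copies of $x_+$ or of $x_-$. In Part (b) we use Lemma 12 with $p=2$. Put

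$$\widetilde g=g_0+\epsilon+\epsilon\sum_ix_i\chi_i,\qquad Z=\int\widetilde g .$$

Then $1\le Z\le1+o(1)$. The mean of $Z$ is the same under both priors, and its standard deviation is $O(\epsilon h^{d/2})$.

To check smoothness, bound the modulus by the $L^p$ norm for $t\ge h$, and by the $m$th derivatives for $t<h$. For finite $p$, this gives

$$\Big\|\epsilon\sum_ix_i\chi_i\Big\|_{\beta,p}\lesssim\epsilon h^{-\beta}\Big(h^d\sum_ix_i^p\Big)^{1/p}.$$

For $p=\infty$, the bound is $\epsilon h^{-\beta}\max_ix_i$. By Markov's inequality, $\widetilde g/Z$ satisfies Assumption 1 with probability at least 0.99 when $R$ is large enough.

We next show that the priors cannot be distinguished. A Poisson process with intensity $2N\widetilde g$ supplies $N$ independent draws from $\widetilde g/Z$ with probability tending to one. This process depends on $x_i$ only through the number of points contributed by bump $i$. That number is Poisson with mean $\lambda x_i\le L/10$, where $\lambda=2N\epsilon h^d\int\chi$.

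Expand the Poisson probabilities in powers of $\lambda x_i$ and cancel the matching moments. The total variation distance between the two mixed counts is then at most

$$\sum_{j\ge2L}\frac{(L/5)^j}{j!}\lesssim N^{-2}.$$

There are $O(NL)$ bumps, so the total variation distance between the two laws of the sample tends to zero.

It remains to separate the values of the divergence. First let $N=s$, and take

$$g=\widetilde g/Z,\qquad f=\frac{g_0+\zeta}{1+\zeta},\qquad\zeta=\frac{M-1}2\,\epsilon^\tau .$$

Since $r\le Z(1+\zeta/\widetilde g)$ and $\widetilde g\ge\epsilon$, we have $\|r\|_{L^\alpha(G)}\le Z(1+\zeta\epsilon^{-\tau})\le M$ for large $s$. The real sample carries no information about the $x_i$. Up to a term that does not depend on them,

$$D(f\|g)=-\frac{\zeta h^d}{1+\zeta}\sum_i\Psi_1(x_i)+\log Z .$$

By Lemma 12 and Chebyshev's inequality, the divergence concentrates under the two priors at values separated by at least $c\epsilon^\tau$. Its fluctuations are $o_p(\epsilon^\tau)$.

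Now let $N=n$, and take $f=\widetilde g/Z$ and $g\equiv1$. Then $r\le M$ for large $n$, and $D(f\|g)=Z^{-1}\int\widetilde g\log\widetilde g-\log Z$. Up to a bounded term that does not depend on the $x_i$,

$$\int\widetilde g\log\widetilde g=\epsilon h^d\sum_i\left(\Psi_2(x_i)+x_i\log(\epsilon)\int\chi\right).$$

The linear part has the same mean under both priors. Hence the separation is at least $c\epsilon$, while the fluctuations are $O_p(\epsilon h^{d/2}\log n)=o_p(\epsilon)$.

In either case, an estimator whose worst-case risk is a sufficiently small multiple of the separation would identify each prior with probability above 0.9. This contradicts the total variation bound. □

## 6 REQUIRED SIMULATION SAMPLE SIZE

The upper and lower bounds combine to give the main result.

**Theorem 14** Let $\beta>0$, $d\ge1$, $2\le p<\infty$, $1<\alpha\le\infty$ and $M>1$, and let $R$ be a sufficiently large constant.

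(a) Under Assumptions 1 and 2, for all $n,s\ge2$,

$$\mathcal R(n,s)\asymp n^{-1/2}+s^{-1/2}+(n\log n)^{-\frac\beta{\beta+d}}+(s\log s)^{-\frac\beta{\beta+d}\left(1-\frac1\alpha\right)} .$$

(b) If $g$ is known, the minimax risk has order $n^{-1/2}+(n\log n)^{-\beta/(\beta+d)}$. The same is true for estimating the entropy of a density with $\|f\|_{\beta,p}\le R$.

(c) As $n\to\infty$, the risk in Part (a) has the order in Part (b) if and only if

$$s\gtrsim\begin{cases}\max\{n,\ n^{a/2}/\log n\},&\beta\ge d,\\[2pt] n^{1/\tau}(\log n)^{1/\tau-1},&\beta<d.\end{cases}$$

*Proof.* Part (a) follows from Theorems 10 and 13. If $g$ is known, we can generate as many simulation outputs as we wish, so Theorem 10 gives the upper bound in Part (b). The entropy of $f$ is $-D(f\|1)$, and this pair satisfies Assumption 2 with $\alpha=2$ and $M=R$. The lower bounds in Part (b) follow from the last sentence of Theorem 13. Part (c) follows by solving $s^{-1/2}+(s\log s)^{-1/a}\lesssim n^{-1/2}+\varepsilon_n$ for $s$. □

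Table 1 evaluates Part (c) for scalar outputs.

Table 1: Order of the number of simulation runs that is necessary and sufficient for root-$n$ accuracy when $d=1$ and $2\le p<\infty$.

| | $\alpha=\infty$ | $\alpha=3$ | $\alpha=2$ | $\alpha=3/2$ |
|---|---|---|---|---|
| $\beta=1$ | $n$ | $n^{3/2}/\log n$ | $n^2/\log n$ | $n^3/\log n$ |
| $\beta=2$ | $n$ | $n^{9/8}/\log n$ | $n^{3/2}/\log n$ | $n^{9/4}/\log n$ |
| $\beta=4$ | $n$ | $n$ | $n^{5/4}/\log n$ | $n^{15/8}/\log n$ |

The first row clarifies the quadratic requirement of He and Song (2021). For fixed, distinct Lipschitz densities on a common interval with a bounded ratio, Corollary 11 gives a CLT with $s\asymp n$, even if the densities vanish. If only the chi-square divergence is bounded, a nearly quadratic number of runs is unavoidable in the worst case for every estimator.

More generally, a bounded chi-square divergence keeps the efficient variance bounded, yet no finite smoothness then makes $s\asymp n$ sufficient. For $\beta>d$, a linear number of runs suffices exactly when $\alpha\ge2\beta/(\beta-d)$.

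Some limitations remain. For $p=\infty$, our bounds agree only up to logarithmic factors. For example, when $\beta=d=1$ and $\alpha=2$, the required order of $s$ lies between $n^2/\log^3n$ and $n^2/\log n$. The results assume a known bounded output region, and the estimator uses $\beta$, $\alpha$ and $M$. Its constants are large and we have not tested it numerically, so we make no claim that it outperforms spacing estimators at moderate sample sizes.
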